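# The fastest rates of convergence in two non-regular semiparametric Gaussian white noise models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the period, or the center of symmetry, of a fixed square-integrable signal can be estimated in Gaussian white noise. Rates are monotone and hold in probability, uniformly over a compact parameter interval. For the period, with observation time $T$, a rate $r(T)$ can be attained if and only if $\int^\infty T^{-2}\log(1/r(T))\,dT<\infty$. If the integral diverges, no signal allows this rate, even when it is known. If it converges, one estimator attains the rate for almost every unknown signal, in the sense of prevalence. The same holds for the center of symmetry at noise level $T^{-1/2}$.

For the center we also find all rates attainable over some class invariant under sign changes of the Fourier coefficients, under signed permutations within octaves, or under orthogonal maps within octaves. Only the last invariance forces polynomial rates. In the first two cases we obtain the exact asymptotics of the signal-to-noise ratio needed for a given precision.

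## 1 Introduction and main results

**The models.** We work in the two models of Castillo and Cator [4]. In both, $f$ is real, 1-periodic and square integrable over a period, and $W$ is Brownian motion. The *period model* is
$$dX(t)=f(t/\theta)\,dt+dW(t),\qquad |t|\le T/2,\qquad T\to\infty, \tag{1.1}$$
with $\theta\in\Theta=[A,B]$ and $0<A<B$. The *translation model* is
$$dY(t)=f(t-\theta)\,dt+\varepsilon\,dW(t),\qquad |t|\le 1/2,\qquad \varepsilon\to0, \tag{1.2}$$
with $f$ even, $\theta\in\Theta=[-\tau_0,\tau_0]$ and $0<\tau_0<1/4$.

**Context.** For smooth $f$ the rates are $T^{-3/2}$ and $\varepsilon$, whether or not $f$ is known [6, 8]. Known irregular signals give faster rates, of arbitrarily high polynomial order [4, 11].

Castillo and Cator [4, 5] showed that fast rates survive when $f$ is unknown. They use classes $S_\alpha(K_0,M)$, $0<\alpha<1$, on which the Fourier coefficients satisfy $\sum_{|k|\le K}k^2|c_k|^2\ge MK^{2-2\alpha}$ for $K\ge K_0$. As $\alpha\to0$, their upper bounds approach $T^{-3}$ and $\varepsilon^4$, and their lower bounds approach $T^{-7/2}$ and $\varepsilon^5$. They remark [4, Section 1.2] that arbitrarily high rates are lost in the semiparametric setting. We ask how far their rates can be improved by choosing other classes of irregular signals.

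**The point of view of communication theory.** A known signal that is redesigned for each $T$ or $\varepsilon$ gives exponential rates; see Merhav [15] and the references there. Höpfner and Kutoyants [9, Section 4] ask for the best signal and the best rate in frequency estimation, and discuss results for freely chosen modulations. Köken and Tuncel [14] (see also [3]) use a broadcast channel converse to bound the energy of a modulator that must serve all noise levels. They deduce that exponential distortion profiles are impossible.

Here the signal is fixed, it may be unknown, and its dependence on $\theta$ is prescribed. Moreover, the energy in (1.1) grows with $T$, so the converse of [14] does not apply to that model.

**Main results.** In both models the attainable rates are exactly those with a finite logarithmic integral (Theorems 1.1 and 1.2). The condition is the same for the best known signal and for almost every unknown one. In the translation model we then measure the cost of three degrees of ignorance about $f$ (Theorems 1.3 and 1.4). The polynomial barrier appears when only the energy in each octave is specified.

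### 1.1 Framework

Let $\mathbb H$ be the Hilbert space of signals of the model at hand, with the norm of $L^2[0,1]$, and let $c_k$ be the Fourier coefficients of $f$. Up to the normalization of $\rho$, the basic class of [4] is
$$\mathcal F=\{f\in\mathbb H:\ \sqrt2\,|c_1|\ge\rho,\ \|f\|\le L\},\qquad 0<\rho<L.$$

In the translation model the mean of $f$ plays no role, and we take it to be zero. We identify $f$ with the real sequence $f_k=\sqrt2c_k$, $k\ge1$. The data are then equivalent to
$$z_k=\frac{\sqrt2}{\varepsilon}\int e^{2\pi ikt}dY(t)=a_ke^{2\pi ik\theta}+\xi_k,\qquad a_k=f_k/\varepsilon, \tag{1.3}$$
where the real and imaginary parts of the $\xi_k$ are independent standard normal variables.

A *rate* is a function $r$ with values in $]0,1/16]$ which is nonincreasing in $T\ge1$, respectively nondecreasing in $\varepsilon\in\,]0,1]$. Estimators $\hat\theta$ *attain $r$ over* $\mathcal C\subset\mathbb H$ if
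$$\sup_{\theta\in\Theta,\ f\in\mathcal C}\mathbf P_{\theta,f}(|\hat\theta-\theta|>r)\to0 .$$
The class $\mathcal C$ does not depend on $T$ or $\varepsilon$. The central condition is
$$\textbf{(L)}\qquad \int_1^\infty\log\frac1{r(T)}\,\frac{dT}{T^2}<\infty,\qquad\text{respectively}\qquad\int_0^1\varepsilon\log\frac1{r(\varepsilon)}\,d\varepsilon<\infty .$$

### 1.2 The parametric case

**Theorem 1.1.** *In either model, let $f\in\mathbb H$ and let $r$ be a rate. Suppose that some estimators, which may depend on $f$, satisfy*
$$\liminf\ \inf_{\theta\in\Theta}\mathbf P_{\theta,f}(|\hat\theta-\theta|\le r)>0 .$$
*Then* **(L)** *holds.*

The translation case is a version in probability of the broadcast argument behind [14], and we include a short proof. The period case needs a different argument. It rests on a decorrelation estimate for dilates of an arbitrary periodic function (Lemma 4.2).

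### 1.3 Semiparametric rates for thin sieves

A Borel set $S\subset\mathbb H$ is *prevalent* [10] if there is a compactly supported random element $U$ of $\mathbb H$ such that $\mathbf P(g+U\in S)=1$ for every $g\in\mathbb H$. This is the usual substitute for "Lebesgue almost every" in infinite dimension; see [7] for an earlier statistical use. Prevalent sets are dense.

**Theorem 1.2.** *In either model, let $r$ be a rate satisfying* **(L)***. There are estimators, depending only on $r$ and $\Theta$, and closed sets $\mathcal C_1\subset\mathcal C_2\subset\dots\subset\mathbb H$, defined by conditions on the moduli $|c_k|$, such that:*

1. *the estimators attain $r$ over each $\mathcal C_N$;*
2. *the union of the $\mathcal C_N$ is prevalent. In particular $\mathcal C_N\cap\mathcal F\ne\emptyset$ for large $N$.*

For example, the rate $\exp(-T/\log^\beta T)$ is attained for almost every unknown signal if $\beta>1$, and for no known signal if $\beta\le1$.

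In the translation model our estimator is a sieve maximum likelihood estimator, as in [4]. The only change is that $\{1,\dots,K\}$ is replaced by a very sparse set of frequencies.

### 1.4 Sharp bounds over invariant classes

This subsection concerns the translation model. The *octaves* are the sets $O_q=\{2^q,\dots,2^{q+1}-1\}$, $q\ge0$. Four groups act on $(f_k)$ and preserve $\mathcal F$:

- $G_0$ is trivial;
- $G_1$ consists of all sign changes;
- $G_2$ consists of all signed permutations preserving each octave;
- $G_3$ consists of all orthogonal maps preserving each octave.

A class defined through the moduli $|f_k|$ is $G_1$-invariant. One defined through $\ell^p$-norms over octaves is $G_2$-invariant, and it is $G_3$-invariant if only $p=2$ is used. The classes of [4] are $G_3$-invariant up to constants, since $G_3S_\alpha(K_0,M)\subset S_\alpha(2K_0,M/16)$.

We first consider a single noise level. Fix $\gamma\in\,]0,1/2[$. For a number $r>0$, let $\mathcal E_s(r)$ be the infimum of $\|f\|^2/\varepsilon^2$ over all $(f,\varepsilon)$ such that
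$$\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ g\in G_sf}\mathbf P_{\theta,g}(|\hat\theta-\theta|>r)<\gamma .$$
With $I_0$ the modified Bessel function and $\xi$ distributed as $\xi_1$, put
$$\kappa=\sup_{a>0}\frac1{a^2}\,\mathbf E\log\frac{\cosh(a\operatorname{Re}(a+\xi))}{I_0(a|a+\xi|)} .$$

**Theorem 1.3.** *We have $0<\kappa\le1/4$. As $r\to0$, with $\ell=\log(1/r)$,*
$$\mathcal E_0(r)\sim2\ell,\qquad \mathcal E_1(r)\sim\frac{\ell}{\kappa},\qquad \mathcal E_2(r)\sim\frac{2\ell^2}{\log\ell},\qquad \mathcal E_3(r)\asymp r^{-1/2}.$$

The first relation is Shannon's classical limit (see [15]) and is included for comparison. The constant $\kappa$ is a capacity per unit cost in the sense of Verdú [16]. The bound $\kappa\le1/4$ says that ignorance of the signs at least doubles the energy needed.

Now put
$$\Phi_0(r)=\Phi_1(r)=\log(1/r),\qquad \Phi_2(r)=\frac{\log^2(1/r)}{\log\log(1/r)},\qquad \Phi_3(r)=r^{-1/2}.$$

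**Theorem 1.4.** *In the translation model, let $s\in\{0,1,2,3\}$. A rate $r$ can be attained over some nonempty $G_s$-invariant subset of $\mathcal F$ if and only if*
$$\int_0^1\varepsilon\,\Phi_s(r(\varepsilon))\,d\varepsilon<\infty .$$

### 1.5 Discussion and perspectives

With $l_\varepsilon=\log(1/\varepsilon)$, Theorem 1.4 gives the following boundaries.

| What the class may specify | Rate | Attainable if and only if |
|---|---|---|
| the signal itself | $\exp(-\varepsilon^{-2}l_\varepsilon^{-\beta})$ | $\beta>1$ |
| the moduli of its coefficients | $\exp(-\varepsilon^{-2}l_\varepsilon^{-\beta})$ | $\beta>1$ |
| the unordered moduli in each octave | $\exp(-\varepsilon^{-1}l_\varepsilon^{-\beta})$ | $\beta>0$ |
| the energy in each octave | $\varepsilon^4l_\varepsilon^{\beta}$ | $\beta>2$ |

Thus no condition on octave energies, and no estimator, can improve the limiting exponent 4 of [4]. Finer conditions on the moduli remove every polynomial barrier.

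Theorem 1.2 does not contradict the lower bounds of [4], which concern the worst signal of $S_\alpha$. The convergence is uniform over each $\mathcal C_N$, and we do not claim uniformity over their union. The estimators use exponentially high frequencies and are meant to establish the limits of the models. We leave open the period analogues of Theorems 1.3 and 1.4, and the constant in $\mathcal E_3$.

## 2 Proofs: upper bounds

Three lemmas used below are stated and proved in Section 4. The letters $c,C$ denote positive constants, which may depend on $\Theta$ and on other fixed quantities.

Let $r_j$ be the value of a rate at $T=2^j$, respectively at $\varepsilon^{-2}=2^j$, and let $\ell_j=\log(1/r_j)$. By monotonicity, **(L)** is equivalent to $\sum_j2^{-j}\ell_j<\infty$. Likewise, the condition of Theorem 1.4 is equivalent to $\sum_j2^{-j}\Phi_s(r_j)<\infty$.

In the period model we write $\nu=1/\theta\in V=[1/B,1/A]$. Every 1-periodic $g$ satisfies
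$$\int_{-T/2}^{T/2}g(\nu t)^2dt\le(T+B)\|g\|^2,\qquad\nu\in V. \tag{2.1}$$

### 2.1 Proof of Theorem 1.2

Let $n_j=n_0+\lceil1000(j+\ell_{j+1})\rceil$, with $n_0$ from Lemma 4.1. Then $\sum_j2^{-j}n_j<\infty$. The lemma gives sets $\Lambda_j$ of $n_j$ integers in $[1,e^{n_j}]$ such that
$$\sum_{k\in\Lambda_j}\sin^2(\pi kx)\ge0.4\,n_j\qquad\text{whenever }\operatorname{dist}(x,\mathbb Z)\ge e^{-j}r_{j+1}. \tag{2.2}$$
Define
$$\mathcal C_N=\Big\{f:\ \|f\|\le N,\quad\#\{k\in\Lambda_j:|c_k|\ge100\cdot2^{-j/2}\}\ge0.9\,n_j\ \text{ for all }j\ge N\Big\}.$$

**Prevalence.** Let $\sigma_k=2000\max\{2^{-j/2}:k\in\Lambda_j\}$, with $\max\emptyset=0$. Then $\sum\sigma_k^2<\infty$. Let $U(t)=2\sum_{k\ge1}\sigma_kU_k\cos(2\pi kt)$, with $U_k$ independent and uniform on $[-1,1]$. The law of $U$ has compact support in $\mathbb H$.

Fix $g\in\mathbb H$. For $k\in\Lambda_j$, the events $|c_k(g)+\sigma_kU_k|<100\cdot2^{-j/2}$ are independent and have probability at most $1/20$. By Hoeffding's inequality, more than a tenth of them occur with probability at most $e^{-n_j/200}$. This is summable in $j$, so $g+U\in\bigcup_N\mathcal C_N$ almost surely.

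**The center of symmetry.** For $2^j\le\varepsilon^{-2}<2^{j+1}$, let
$$\hat\theta=\operatorname*{Argmax}_{\tau\in\Theta}\sum_{k\in\Lambda_j}\big(\operatorname{Re}(z_ke^{-2\pi ik\tau})\big)^2 .$$
This point minimizes the corresponding sum of squared imaginary parts. Put $\delta=\hat\theta-\theta$. Comparison with $\tau=\theta$ and the triangle inequality give
$$\sum_{k\in\Lambda_j}a_k^2\sin^2(2\pi k\delta)\le4\sum_{k\in\Lambda_j}|\xi_k|^2 .$$
The right side is at most $12n_j$ with probability tending to one.

Suppose that $|\delta|>r_{j+1}$. Then $\operatorname{dist}(2\delta,\mathbb Z)\ge\min(r_{j+1},1-4\tau_0)$, so (2.2) applies for large $j$. For $f\in\mathcal C_N$ and $j\ge N$, the left side is then at least $100^2\cdot0.3\,n_j$. Hence $|\delta|\le r_{j+1}\le r(\varepsilon)$ with probability tending to one, uniformly.

**The period.** Let $2^j\le T<2^{j+1}$ and $n=n_j$. With $\hat\phi(x)=\sin(\pi x)/(\pi x)$,
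$$\hat X(\omega):=T^{-1/2}\int e^{-2\pi i\omega t}dX(t)=\sqrt T\sum_{l\in\mathbb Z}c_l\,\hat\phi(T(l\nu-\omega))+\zeta(\omega),$$
where $\zeta$ is centered Gaussian. Take a grid in $V$ with mesh $e^{-2n}$. Call a grid point $\nu'$ *accepted* if $|\hat X(k\nu')|>50$ for at least $0.8n$ indices $k\in\Lambda_j$. Let $\hat\nu$ be the smallest accepted point (any point of $V$ if there is none), and let $\hat\theta=1/\hat\nu$.

By (2.1), for $T\ge B$ the real and imaginary parts of $(\zeta(k\nu'))_{k\in\Lambda_j}$ have covariance matrix at most the identity. We have $\mathbf P(\chi^2_{2n}>16n)\le e^{-3n}$, and the grid has $O(e^{2n})$ points. So, with probability tending to one, every grid point has at most $0.01n$ indices with $|\zeta(k\nu')|>40$. We work on this event, with $f\in\mathcal C_N$ and $T$ large.

Let $\nu^*$ be the grid point nearest to $\nu$. For $k\in\Lambda_j$ we have $|k\nu^*-k\nu|\le e^{-n}\le T^{-2}$. By Cauchy–Schwarz, $\mathbf E\hat X(k\nu^*)=\sqrt Tc_k+O(N/\sqrt T)$. Hence at least $0.89n$ indices exceed the threshold, and $\nu^*$ is accepted.

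Next let $\operatorname{dist}(\nu'/\nu,\mathbb Z)\ge e^{-j}r_{j+1}$. By (2.2), at least $n/3$ indices satisfy $\sin^2(\pi k\nu'/\nu)\ge0.1$. For these, Cauchy–Schwarz gives $\mathbf E\hat X(k\nu')=O(N/\sqrt T)$. At most $(2/3+0.01)n$ indices exceed the threshold, so $\nu'$ is not accepted.

It follows that $\hat\nu/\nu$ is within $e^{-j}r_{j+1}$ of an integer. This integer is 1, because $A/B\le\hat\nu/\nu\le\nu^*/\nu$. Therefore $|\hat\theta-\theta|\le Be^{-j}r_{j+1}\le r(T)$. ∎

### 2.2 Theorem 1.3 for the groups $G_0$ and $G_1$

Let $p_{s,a,\psi}$ be the density on $\mathbb C$ of $\sigma ae^{i\psi}+\xi$. Here $\sigma=1$ if $s=0$, and $\sigma$ is an independent uniform sign if $s=1$. The average $\bar p_a$ of this density over $\psi$ does not depend on $s$. The functions $h_{s,a}=\log(p_{s,a,0}/\bar p_a)$ are
$$h_{0,a}(w)=a\operatorname{Re}w-\log I_0(a|w|),\qquad h_{1,a}(w)=\log\cosh(a\operatorname{Re}w)-\log I_0(a|w|).$$
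Put $J_s(a)=\mathbf Eh_{s,a}(a+\xi)$ and $\kappa_s=\sup_{a>0}J_s(a)/a^2$. Then $\kappa_1=\kappa$. Lemma 4.3 gives $\kappa_0=1/2$ and $0<\kappa\le1/4$.

We shall use the following consequence of $\arcsin x\le\pi x/2$.

**(P)** If $|\xi_k|<|a_k|$, the set $\{\tau:z_ke^{-2\pi ik\tau}\in\mathbb R\}$ is an arithmetic progression with step $1/(2k)$, and it has a point within $|\xi_k|/(4k|a_k|)$ of $\theta$.

Let $\theta_0$ be the point nearest to $0$ of the progression for $k=1$. Then $|\theta_0-\theta|\le|\xi_1|/(4|a_1|)$ whenever this bound is less than $1/4-\tau_0$.

We follow Shannon's random coding argument, with the frequencies as the random object. Fix $a>0$, write $h=h_{s,a}$ and $J=J_s(a)>0$, and fix $0<\eta<J/4$. Let $n=\lceil\ell/(J-4\eta)\rceil$ and $K=\lceil n/r\rceil$. Draw $k_1,\dots,k_n$ uniformly from $\{2,\dots,K+1\}$ and $w_1,\dots,w_n$ from $p_{s,a,0}$, all independently. Set
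$$S(\delta)=\sum_{v=1}^nh(w_ve^{-2\pi ik_v\delta}).$$
We claim that, with probability tending to one,
$$\sup_{r\le|\delta|\le2n^{-1/8}}S(\delta)<n(J-\eta)<S(0). \tag{2.3}$$

The second inequality is the law of large numbers. For the first, note that $\psi\mapsto\mathbf E\exp h(w_1e^{-i\psi})$ is continuous and has mean 1 over the circle. For each fixed integer $m\ne0$ and large $n$, we have $|\mathbf Ee^{2\pi imk_1\delta}|\le1/n$ throughout the range in (2.3). Approximation by trigonometric polynomials therefore gives $\mathbf Ee^{S(\delta)}\le e^{\eta n}$ on this range, for large $n$.

Also $|S'|\le2\pi(K+1)a\sum_v|w_v|\le CKn$ with probability tending to one. On that event, a fixed grid of $CKn$ points determines the supremum to within 1. By Markov's inequality, the probability that some grid value exceeds $n(J-\eta)-1$ is at most
$$CKn\,e^{-n(J-2\eta)}\le Cn^2e^{-2\eta n}.$$
This proves (2.3).

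The $k_v$ are distinct with probability tending to one. We can thus fix distinct $k_v$ for which (2.3) has probability tending to one. Take $a_1=n^{1/4}$, $a_{k_v}=a$, and all other coefficients zero. Estimate $\theta$ by maximizing $\sum_vh(z_{k_v}e^{-2\pi ik_v\tau})$ over $|\tau-\theta_0|\le n^{-1/8}$.

This window contains $\theta$ with probability tending to one. As a function of $\tau-\theta$, the criterion has the law of $S$ for every signal in the orbit, since $h_{1,a}$ is even. The error probability therefore tends to zero uniformly. The energy used is $na^2+\sqrt n$. Letting $\eta\to0$ and optimizing over $a$ gives $\limsup\mathcal E_s(r)/\ell\le1/\kappa_s$.

### 2.3 Theorem 1.3 for the groups $G_2$ and $G_3$

Write $e_q=\sum_{k\in O_q}a_k^2$. Both estimators below refine $\theta_0$ from low to high frequencies, a familiar device in phase estimation (compare [13]).

**Lemma 2.1.** *For small $r$ there are numbers $b_q\ge0$ with $\sum_qb_q\sim2\ell^2/\log\ell$, and an estimator with the following property. As $r\to0$, $\mathbf P(|\hat\theta-\theta|>r)\to0$ uniformly over $\theta$ and over all signals that have at most one nonzero coefficient per octave and satisfy $e_q\ge b_q$ for all $q$.*

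*Proof.* Put
$$u=\frac{\sqrt\ell}{\log\ell},\qquad d=\Big\lfloor\log_2\frac{u}{4\log\ell}\Big\rfloor,\qquad m=\Big\lceil\frac{\ell}{d\log2}\Big\rceil .$$
Let $b_q=(\sqrt{2q\log2}+u)^2$ for $q\in\{0,d,\dots,md\}$, and $b_q=0$ otherwise. Since $d\log2\sim\frac12\log\ell$ and $u=o(\sqrt\ell)$,
$$\sum_qb_q\sim m^2d\log2\sim2\ell^2/\log\ell .$$

Recall that $\mathbf P(|\xi|>x)=e^{-x^2/2}$. Outside an event of probability $2(m+1)e^{-(\log\ell)^2/2}\to0$, each selected octave has $|\xi_k|\le\log\ell$ at its active frequency and $|\xi_k|\le\sqrt{2q\log2}+\log\ell$ at the others. Since $u>2\log\ell$, the largest $|z_k|$ in the octave then identifies the active frequency.

By **(P)**, the corresponding progression has a point $\theta_q$ within $2^{-q-d-4}$ of $\theta$, and its step exceeds $2^{-q-2}$. For $q\ge d$ we have $|\theta_q-\theta_{q-d}|\le2^{-q-3}$. So $\theta_q$ is the point of the progression nearest to $\theta_{q-d}$, and it can be computed recursively from $\theta_0$. Finally $|\theta_{md}-\theta|\le2^{-md}\le r$. ∎

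**Lemma 2.2.** *Let $H\ge1$ and $m=\lceil\log_2(1/r)\rceil$. Put $b_q=H2^{(m+q)/4}$ for $q\le m$ and $b_q=0$ otherwise, so that $\sum_qb_q\le CHr^{-1/2}$. There is an estimator with $\mathbf P(|\hat\theta-\theta|>r)\le C/H$ for all $\theta$ and all signals satisfying $e_q\ge b_q$ for all $q$.*

*Proof.* For $1\le q\le m$ write
$$R_q(\tau)=\operatorname{Im}\sum_{k\in O_q}z_k^2e^{-4\pi ik\tau}=\sum_{k\in O_q}a_k^2\sin(4\pi k(\theta-\tau))+N_q(\tau).$$
The variables $z_k^2-\mathbf Ez_k^2$ are independent, with second absolute moment $8(a_k^2+1)$. On an interval of length $h$, any $C^1$ function satisfies $\sup N^2\le2h^{-1}\int N^2+2h\int N'^2$. Hence
$$\mathbf E\sup_{|\tau-\theta|\le2^{-q-4}}N_q(\tau)^2\le C(e_q+2^q).$$
Outside an event of probability $C\sum_{q=0}^m(b_q^{-1}+2^qb_q^{-2})\le C/H$, we thus have $|\theta_0-\theta|\le2^{-6}$, and $|N_q|\le e_q/16$ on each of these intervals.

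Let $\theta_q$ minimize $|R_q|$ over $|\tau-\theta_{q-1}|\le2^{-q-5}$. Suppose that $|\theta_{q-1}-\theta|\le2^{-q-5}$. Then the window contains $\theta$, and $4\pi k|\tau-\theta|\le\pi/2$ on it for $k\in O_q$. Therefore
$$8\cdot2^q|\theta_q-\theta|\,e_q\le|R_q(\theta_q)|+e_q/16\le|R_q(\theta)|+e_q/16\le e_q/8 .$$
So $|\theta_q-\theta|\le2^{-q-6}$. By induction, $|\theta_m-\theta|\le r$. ∎

The two lemmas give the remaining upper bounds in Theorem 1.3.

### 2.4 Sufficiency in Theorem 1.4

For $s\le1$, take $\mathcal C_N\cap\mathcal F$ from Theorem 1.2.

Let $s\in\{2,3\}$. Replacing $r(\varepsilon)$ by $\min(r(\varepsilon),\varepsilon)$ preserves the integral condition, so we may assume $r_j\to0$. Let $b^{(j)}$ be the sequence given by Lemma 2.1, respectively Lemma 2.2, for the precision $r_{j+1}$. In the second case let $H=H_j\to\infty$ slowly enough. In both cases we then have $\sum_j2^{-j}\sum_qb_q^{(j)}<\infty$.

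Let $f$ be supported on the powers of 2, with
$$f_{2^q}^2=\rho^2\mathbf 1_{q=0}+\sum_{j\ge j_0}2^{-j}b^{(j)}_q .$$
For large $j_0$, the orbit $G_sf$ lies in $\mathcal F$. When $2^j\le\varepsilon^{-2}<2^{j+1}$ and $j\ge j_0$, every signal of the orbit satisfies the hypotheses of the relevant lemma with $b^{(j)}$. So $r$ is attained over $G_sf$. ∎

## 3 Proofs: lower bound results

### 3.1 Proof of Theorem 1.1: the period

Let the success probability be at least $p>0$ for all $\theta$ and all large $T$. We may assume that $\hat\theta\in\Theta$ and $\ell_j\to\infty$. Let $T_m$ be the least $2^j$ with $\ell_j\ge2^m$. Then $T_m\to\infty$ and
$$\sum_j2^{-j}\ell_j\le4\sum_{m\ge0}2^m/T_m .$$
For $m\ge2$ put
$$u_q=\sum_{2^q<\log|k|\le2^{q+1}}|c_k|^2,\qquad s_m=\sum_{q\ge m-2}2^{m-q}u_q .$$
We have $\sum_ms_m\le8\|f\|^2$. So it suffices to prove that, for large $m$,
$$2^m/T_m\le\max(2^{-m/2},\,200s_m). \tag{3.1}$$
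Write $M=2^m$ and $T=T_m$, and suppose that (3.1) fails. Then
$$T\le M^{3/2},\qquad Ts_m/M\le1/200 . \tag{3.2}$$

**Step 1: a large second moment.** Take $\lfloor e^{M/2}\rfloor$ adjacent intervals of length $e^{-M}$ in $V$, called cells, and a point $\nu_0$ of their union. Let $g$ be the part of $f$ with frequencies $|k|>e^{M/4}$. Then $\|(f-g)'\|_\infty\le Ce^{3M/8}$.

For $\nu$ in any cell, replacing $(f-g)(\nu t)$ by $(f-g)(\nu_0t)$ changes the drift by at most $CT^{3/2}e^{-M/8}=o(1)$ in $L^2[-T/2,T/2]$. It therefore changes the law of $X$ by $o(1)$ in total variation. We make this replacement.

Let $\mathbf Q$ be the law with drift $(f-g)(\nu_0t)$ alone. For a cell $\Delta$, let $\mathbf P_\Delta$ be the mixture over $\nu$ uniform in $\Delta$, and let $\Omega_\Delta$ be the event $\operatorname{dist}(1/\hat\theta,\Delta)\le A^{-2}e^{-M}$. Then $\mathbf P_\Delta(\Omega_\Delta)\ge p/2$, while $\sum_\Delta\mathbf Q(\Omega_\Delta)\le C$. Choose a cell with $\mathbf Q(\Omega_\Delta)\le Ce^{-M/2}$. Cauchy–Schwarz and Girsanov's formula give
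$$ce^{M/2}\le\mathbf E_{\mathbf Q}\Big(\frac{d\mathbf P_\Delta}{d\mathbf Q}\Big)^2=\mathbf Ee^{Z},\qquad Z=[g,g]. \tag{3.3}$$
Here $\nu,\nu'$ are independent and uniform on $\Delta$, and
$$[g,h]=\int_{-T/2}^{T/2}g(\nu t)\,h(\nu't)\,dt .$$

**Step 2: the tail of $Z$.** For $x\ge40M$, write $g=g_1+g_2$, where $g_1$ carries the frequencies $|k|\le e^x$. Then $\|g_1\|^2\le(x/M)s_m$. By (2.1) and (3.2),
$$|[g_1,g_1]|\le2T\|g_1\|^2\le x/100 .$$
The rest of $Z$ is $[g,g_2]+[g_2,g_1]$. By Lemma 4.2, it is at most $C\sqrt T$ outside a subset of $V^2$ of area $CTe^{-x/8}$. Hence, for large $m$ and all $x\ge40M$,
$$\mathbf P\big(Z>C\sqrt T+x/100\big)\le CTe^{2M-x/8}\le e^{-x/16}.$$
Integrating this bound gives $\mathbf Ee^Z\le e^{C\sqrt T}(e^{2M/5}+1)$. Since $\sqrt T\le M^{3/4}$, this contradicts (3.3) for large $m$. ∎

### 3.2 Proof of Theorem 1.1: the center of symmetry

Let $\theta$ be uniform on $\Theta$, and let $Y_j$ be an observation with $\varepsilon^{-2}=2^j$. Put $m_j=\lfloor\log_2(1/r_j)\rfloor$. Divide $\Theta$ into $2^{m_j}$ equal cells, and let $U_j$ be the cell containing $\theta$.

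If $U_j$ and $Y_j$ were conditionally independent given $U_{j-1}$, the estimator would lie within $r_j$ of $U_j$ with probability at most $C2^{m_{j-1}-m_j}$. The true probability is bounded away from zero. Fano's inequality gives, for large $j$,
$$m_j-m_{j-1}\le C+C\,I(U_j;Y_j\mid U_{j-1}),$$
where $I$ denotes mutual information.

Put $D_j=2^{-j}I(\theta;Y_j\mid U_{j-1})$, so that $0\le D_j\le\|f\|^2/2$. We can realize $Y_{j+1}$ as the average of two copies of $Y_j$ that are independent given $\theta$. Thus $I(\theta;Y_{j+1}\mid U_j)\le2I(\theta;Y_j\mid U_j)$. By the chain rule,
$$2^{-j}I(U_j;Y_j\mid U_{j-1})=D_j-2^{-j}I(\theta;Y_j\mid U_j)\le D_j-D_{j+1}.$$
The right side telescopes. So $\sum_j2^{-j}(m_j-m_{j-1})<\infty$, and summation by parts gives **(L)**. ∎

This also proves necessity in Theorem 1.4 for $s\le1$.

### 3.3 Theorem 1.3 for the groups $G_0$ and $G_1$

Let $E=\|a\|^2$, and suppose that an estimator has error probability at most $\gamma$ over the orbit. The same bound holds under the mixtures $\mathbf P_\theta=\bigotimes_kp_{s,a_k,2\pi k\theta}$.

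Let $\mathbf Q=\bigotimes_k\bar p_{a_k}$. Under $\mathbf P_\theta$, the variable $\log(d\mathbf P_\theta/d\mathbf Q)$ has mean $\sum_kJ_s(a_k)\le\kappa_sE$. By Lemma 4.3 its variance is at most $4E$. Chebyshev's inequality gives
$$1-\gamma\le\tfrac14+e^{\kappa_sE+4\sqrt E}\,\mathbf Q(|\hat\theta-\theta|\le r).$$
The average over $\theta\in\Theta$ of the last probability is at most $r/\tau_0$. Hence $\kappa_sE+4\sqrt E\ge\ell-C$, and $\liminf\mathcal E_s(r)/\ell\ge1/\kappa_s$. ∎

### 3.4 Theorems 1.3 and 1.4 for the group $G_2$

We hide the weak coefficients with the classical priors of detection theory, namely random signs and a randomly placed spike [12]. Then we bound what the strong coefficients can reveal. Put $\omega(a)=\log(C_1(1+|a|))$, with $C_1\ge e$ from Lemma 4.3.

**Lemma 3.1.** *Let $0<\eta\le1/2$. For all sufficiently large $E$ the following holds. Suppose that $\|a\|^2\le E$, and that some estimator has precision $r=e^{-\ell}$ with probability at least $1/2$, uniformly over $\Theta\times G_2a$. Then, for all $x\ge\log^2E$,*
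$$\ell\le x+\log E+\sum_{k\in\mathcal K(x)}\omega(a_k),\qquad \mathcal K(x)=\{k>e^x:\ a_k^2>2(1-\eta)\log k\}. \tag{3.4}$$

*Proof.* Call $k$ *negligible* if $|a_k|\le1/E$. At most $E^3$ indices are not negligible. Call $k$ *faint* if $k>e^x$ and $k$ is neither negligible nor in $\mathcal K(x)$.

To each faint $k$ attach a set $\mathcal D_k$ of $N_k=\lfloor k/(4E^3)\rfloor$ indices from its octave, consisting of $k$ and negligible indices. These sets can be chosen disjoint, since together they fill at most half of each octave concerned.

Define a prior on $G_2a$ in two steps. First exchange each faint entry with a uniformly chosen entry of $\mathcal D_k$, independently. Then give independent uniform signs to all entries of modulus at most $1/E$.

Given the exchanges, the $\chi^2$-divergence between these last coordinates and pure noise is
$$\prod\cosh(a_k^2)-1\le e^{1/(2E)}-1 .$$
So we may set the negligible entries to zero, at a cost $o(1)$ in total variation as $E\to\infty$.

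The likelihood ratio of the block $\mathcal D_k$ with respect to pure noise is then the average $\bar L$ of $N_k$ independent copies of $\exp(a_k\mathcal N-a_k^2/2)$, with $\mathcal N$ standard normal. The von Bahr–Esseen inequality [2] states that $\mathbf E|\sum X_v|^p\le2\sum\mathbf E|X_v|^p$ for independent centered variables and $1\le p\le2$. It gives
$$\mathbf E|\bar L-1|^{1+\eta}\le4N_k^{-\eta}e^{\eta(1+\eta)a_k^2/2}\le4\big(8E^3k^{-\eta^2}\big)^{\eta}.$$
Since $\log k\ge\log^2E$, this decreases faster than any power of $E$. There are at most $E^3$ blocks, so we may also set all faint entries to zero at a cost $o(1)$.

Now restrict $\theta$ to $[0,\lambda]$, with $\lambda=e^{-x}E^{-3/4}$. The mean of $(z_k)_{k\le e^x}$ moves by at most $2\pi E^{-1/4}$ in norm on this interval. We freeze it at its value for $\theta=0$, again at a cost $o(1)$. The resulting laws $\mathbf P_\theta$ give success probability at least $1/3$, and only the coordinates in $\mathcal K(x)$ depend on $\theta$.

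Let $\mathbf Q$ be obtained from $\mathbf P_0$ by giving these coordinates the densities $\bar p_{a_k}$. Cauchy–Schwarz and Lemma 4.3 yield
$$\tfrac19\le\mathbf Q(|\hat\theta-\theta|\le r)\prod_{k\in\mathcal K(x)}e^{\omega(a_k)} .$$
The average of the probability over $\theta\in[0,\lambda]$ is at most $2r/\lambda$. This proves (3.4). ∎

**The constant in Theorem 1.3.** We may assume $\|a\|^2\le E:=\ell^2$. The function $\omega(a)/a^2$ decreases for $a>0$. So, uniformly over $k\in\mathcal K(\sqrt\ell)$,
$$\omega(a_k)\le\frac{1+o(1)}{4(1-\eta)}\,\frac{\log\log k}{\log k}\,a_k^2 .$$
Integrate (3.4) over $x\in[\sqrt\ell,\ell]$. Since $\min(y,\ell)(\log y)/y\le\log\ell$ for $y\ge\sqrt\ell$,
$$(1-o(1))\frac{\ell^2}2\le\sum_{k\in\mathcal K(\sqrt\ell)}\min(\log k,\ell)\,\omega(a_k)\le\frac{1+o(1)}{4(1-\eta)}\,\|a\|^2\log\ell .$$
Letting $\eta\to0$ gives $\mathcal E_2(r)\ge(2-o(1))\ell^2/\log\ell$.

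**Necessity in Theorem 1.4.** Suppose that $r$ is attained over $G_2f$, with $f\in\mathcal F$. The indices $j$ with $\ell_j<j^3$ contribute a finite amount to $\sum2^{-j}\Phi_2(r_j)$.

For the other large $j$, apply Lemma 3.1 with $a=2^{j/2}f$, $E=2^jL^2$, $\eta=1/2$ and $x=\ell_j/2$. This gives
$$\ell_j/4\le\sum_{k:\ \log k>\ell_j/2,\ \ 2^jf_k^2>\log k}\omega(2^{j/2}f_k).$$
Every $k$ in this sum satisfies $k\ge16$ and $\ell_j/\log\ell_j\le C\log k/\log\log k$. Multiply by $2^{-j}\ell_j/\log\ell_j$ and sum over these $j$:
$$\sum_j2^{-j}\frac{\ell_j^2}{\log\ell_j}\le C\sum_{k\ge16}\frac{\log k}{\log\log k}\sum_{j:\,2^jf_k^2>\log k}2^{-j}\omega(2^{j/2}f_k).$$
The inner sum is at most $Cf_k^2\log\log k/\log k$. So the right side is at most $C\|f\|^2$. ∎

### 3.5 Theorems 1.3 and 1.4 for the group $G_3$

The orbit of $a$ contains every sequence equal to $\pm(2^{-q}e_q)^{1/2}$ on each $O_q$. Take independent uniform signs as a prior. Suppose that $3r\le2\tau_0$ and that an estimator has error probability at most $\gamma<1/2$ over the orbit. Then the mixtures at two parameters $3r$ apart are at total variation distance at least $1-2\gamma$. Subadditivity of the squared Hellinger distance and Lemma 4.3 give
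$$c\le\sum_q2^{-q}e_q^2\min(1,4^qr^2).$$
Divide by $r$ and take square roots. With $m=\lfloor\log_2(1/r)\rfloor$ we obtain
$$2^{m/2}\le C\sum_q2^{-|q-m|/2}e_q. \tag{3.5}$$
In particular $\mathcal E_3(r)\ge cr^{-1/2}$.

Now suppose that a rate $r$ is attained over $G_3f$. We may assume $r_j\to0$. For each value $m$ taken by $m_j=\lfloor\log_2(1/r_j)\rfloor$, let $j(m)$ be the first index at which it is taken. For large $m$, (3.5) at the noise level $\varepsilon^{-2}=2^{j(m)}$ yields
$$\sum_{j:\,m_j=m}2^{-j}r_j^{-1/2}\le C\,2^{-j(m)}2^{m/2}\le C\sum_q2^{-|q-m|/2}\sum_{k\in O_q}f_k^2 .$$
The sum over $m$ of the right side is at most $C\|f\|^2$. This completes the proofs of Theorems 1.3 and 1.4. ∎

## 4 Appendix: technical lemmas

### 4.1 Thin sets of frequencies

The first lemma is the standard random construction of a set with small Fourier bias (compare [1]).

**Lemma 4.1.** *There is $n_0$ such that, for each $n\ge n_0$, some set $\Lambda$ of $n$ integers in $[1,e^n]$ satisfies $\sum_{k\in\Lambda}\sin^2(\pi kx)\ge0.4n$ whenever $\operatorname{dist}(x,\mathbb Z)\ge e^{-n/1000}$.*

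*Proof.* Draw $k_1,\dots,k_n$ independently and uniformly from $\{1,\dots,K\}$, with $K=\lceil e^{n/500}\rceil$. They are distinct with probability tending to one.

For $x$ as in the statement, $|\mathbf E\cos(2\pi k_1x)|\le e^{-n/1000}$. So $F(x)=n^{-1}\sum_v\sin^2(\pi k_vx)$ has mean at least $0.49$ for large $n$. Hoeffding's inequality gives $\mathbf P(F(x)<0.45)\le e^{-0.0032n}$. A union bound covers $100K+1$ equally spaced points of $[e^{-n/1000},1-e^{-n/1000}]$. We conclude using $|F'|\le\pi K$ and periodicity. ∎

### 4.2 The period case: decorrelation of dilates

**Lemma 4.2.** *Let $T,K\ge1$. Let $g,h$ be real 1-periodic functions of norm at most 1, one of which has no frequency $|k|\le K$. Then*
$$\Big|\int_{-T/2}^{T/2}g(\nu t)h(\nu't)\,dt\Big|\le C\sqrt T$$
*for all $(\nu,\nu')\in V^2$ outside a set of area $CTK^{-1/8}$. The constant $C$ depends only on $V$.*

*Proof.* Split each function into a *peaked* part, carrying the coefficients of modulus greater than $K^{-1/8}$, and a *flat* part, carrying the others. By bilinearity and symmetry, it suffices to treat two cases. In both we fix $\nu$ and bound the measure of the exceptional $\nu'$.

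*Case 1: both functions are peaked, and $h$ has only frequencies $|l|>K$.* Each coefficient sequence has $\ell^1$-norm at most $K^{1/8}$. By Plancherel's theorem,
$$\int_{\mathbb R}\Big|\int_{-T/2}^{T/2}e^{2\pi i(k\nu+l\nu')t}dt\Big|^2d\nu'=T/|l|.$$
So $[g,h]$ has norm at most $\sqrt T\,K^{-1/4}$ in $L^2(d\nu')$. Its modulus exceeds $\sqrt T$ on a set of measure at most $K^{-1/2}$.

*Case 2: $h$ is flat, and $g$ is arbitrary.* Put $\lambda=\nu'/\nu$ and substitute $x=\nu t$. The range of $x$ consists of $N\le T/A$ consecutive intervals $[n,n+1]$ and at most two shorter pieces. The shorter pieces contribute $O(1)$ by Cauchy–Schwarz. The full intervals contribute
$$\frac1\nu\int_0^1g(x)H(\lambda x)\,dx,\qquad H(y)=\sum_nh(y+n\lambda).$$
Since $H$ is 1-periodic, this is at most $C\|H\|$ in modulus.

Let $\Gamma(y)=\sum_k|c_k(h)|^2e^{2\pi iky}$ be the autocorrelation of $h$. Then
$$\|H\|^2\le N+2N\sum_{n=1}^N|\Gamma(n\lambda)| .$$
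Flatness gives $\|\Gamma\|\le K^{-1/8}$, so $\int_V|\Gamma(n\nu'/\nu)|\,d\nu'\le CK^{-1/8}$ for every $n\ge1$. By Markov's inequality, $\sum_{n\le N}|\Gamma(n\lambda)|\le1$ outside a set of $\nu'$ of measure $CTK^{-1/8}$. Outside that set, $\|H\|^2\le3N$. ∎

### 4.3 The center of symmetry case: one coordinate

**Lemma 4.3.** *In the notation of Section 2.2:*

1. *$\kappa_0=1/2$ and $0<\kappa_1\le1/4$;*
2. *the variance of $h_{s,a}$ under $p_{s,a,0}$ is at most $4a^2$;*
3. *$\int p_{0,a,\psi}^2/\bar p_a\le C_1(1+|a|)$;*
4. *$\int(\sqrt{p_{1,a,\psi}}-\sqrt{p_{1,a,\psi'}})^2\le Ca^4\min(1,|\psi-\psi'|^2)$.*

*Proof.* We may take $a>0$. Write $w=a+\xi$ and $x=a^2/2$.

1\. The number $J_0(a)$ is the differential entropy of $\bar p_a$ minus that of $\xi$. The Gaussian maximum entropy bound gives $J_0(a)\le\log(1+x)$. The inequality $\log I_0(y)\le y^2/4$ gives $J_0(a)\ge a^2/2-a^4/4$. Hence $\kappa_0=1/2$.

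The number $J_1(a)$ is a Kullback divergence between distinct laws, so it is positive. The difference $J_0(a)-J_1(a)$ is the mutual information between a uniform sign $\sigma$ and $\sigma a+\xi$. Let $\varpi$ be the posterior probability that $\sigma=1$. The posterior entropy is at most the Rényi entropy of order $1/2$, which is $\log(1+2\sqrt{\varpi(1-\varpi)})$. Moreover $\mathbf E\,2\sqrt{\varpi(1-\varpi)}=e^{-x}$. Jensen's inequality now gives
$$J_1(a)\le\log\frac{(1+x)(1+e^{-x})}2\le\frac x2 .$$
The last step is the inequality $(1+x)\cosh(x/2)\le e^x$, which holds coefficient by coefficient.

2\. The function $h_{s,a}$ is $2a$-Lipschitz, and $h_{1,a}$ is even. Apply the Gaussian Poincaré inequality to $h_{s,a}(a+\xi)$.

3\. From $\cos\psi\ge1-\psi^2/2$ we get $I_0(y)\ge ce^y/\sqrt{1+y}$ for $y\ge0$. The integral equals $\mathbf Ee^{h_{0,a}(w)}$, which is therefore at most $C\,\mathbf E\sqrt{1+a|w|}\le C(1+a)$.

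4\. The Fisher information of $\psi\mapsto p_{1,a,\psi}$ is constant, and equals
$$a^2\,\mathbf E\tanh^2(a\operatorname{Re}w)\le a^2\min\big(1,a^2(1+a^2)\big)\le2a^4 .$$
Integrate the derivative of $\sqrt{p_{1,a,\psi}}$ in $L^2$, and use that the density is $\pi$-periodic in $\psi$. ∎
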